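# Undecidability in Burstiness-Constrained MDPs with Algebraic Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A burstiness constraint bounds the cost accumulated in every time window by an affine function of the window's length. Golan introduced Markov Decision Processes under such constraints (BCPs), and reduced them to MDPs whose state includes a bounded deficit vector. The reduced MDP is finite when the costs and burstiness coefficients are integer multiples of a common unit. We show that without this assumption, infinite horizon BCPs cannot in general be solved exactly by any algorithm.

Let $\theta$ be any real algebraic integer of degree at least 3, such as $\sqrt[3]{2}$. We construct two finite BCPs with rational transition probabilities, integer burstiness coefficients and nonnegative costs in $\mathbb Z[\theta]$. The first has two constraints, and its feasibility is undecidable even when only the cost of its first step is given as input. With one constraint, feasibility is decidable. The second has one constraint and is trivially feasible, yet none of its optimal policies is computable, for any discount factor or for the average reward.

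Both results come from simulating a Turing machine with one bounded real register, which can only be shifted by constants and tested for its sign at the end of play.

## 1 Introduction

Traffic in a communication network is often regulated by a bucket of tokens, which fills at rate $\rho$ and holds at most $\sigma$ tokens. In the formulation of Cruz [Cru91], a cost sequence passes this regulator if

$$\sum_{t=t_1}^{t_2} d_t\le \rho(t_2-t_1+1)+\sigma\qquad\text{for all } t_1\le t_2. \tag{1.1}$$

Golan [Gol16] studied MDPs whose $K$-dimensional cost must obey (1.1) with probability 1. Her method appends the buckets' deficits to the state and applies dynamic programming. In the infinite horizon case, termination is proved for commensurable data, that is, for integer multiples of a common unit. For general data, the thesis states without a full proof that the feasibility computation still terminates (footnote to Lemma 6.2). It also suggests discretizing the deficit for optimization (Section 6.2.2).

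Such an extension looks plausible. The deficit is bounded, a smaller deficit is always better, and the dynamics never increases the distance between two deficits.

However, the extension is impossible. For costs in $\mathbb Z[\theta]$, where $\theta$ is any real algebraic integer of degree at least 3, we prove the following.

- With two constraints, infinite horizon feasibility is undecidable (Theorem 3.1).
- With one constraint, there is a fixed BCP that has no computable optimal policy (Theorem 3.2).

Thus no discretization computed from the data can always give exact answers. To our knowledge, the earlier lower bounds for buckets with given coefficients stop at EXPTIME-hardness.

The main difficulty is the weakness of the available operations. We write a tape in the digits of the deficit, in a small base $\lambda$. Since we cannot multiply, we cannot bring a distant digit into view. Instead, we change the $k$-th digit by an exponentially long walk of constant-size steps. The walk records its own progress in the first $k$ digits, and restores them when it ends. Reading a digit requires walks at earlier levels, and steering those walks requires reading earlier digits, so the two tasks are solved by a joint induction. The assumption on the degree gives each digit enough room for this bookkeeping.

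Section 2 surveys earlier work, and Section 3 states the results. Section 4 builds the number system, and Section 5 uses it to simulate a Turing machine. Section 6 derives the two theorems. Section 7 discusses their scope and an open case.

## 2 Scientific Background and Literature Survey

### 2.1 Bounded Resources

BCP feasibility is an energy game with a weak upper bound, in which chance plays the opponent. For integer weights, Bouyer et al. [BFL+08] place the one-dimensional game in NP ∩ coNP. Fahrenberg et al. [FJLS11] show that the multi-dimensional game is EXPTIME-complete. We use their device of pairing a weight with its negative, which turns two buckets into one exact register.

Dong and Li [DL26] treat one bucket with costs in $\{0,1\}$ and arbitrary real coefficients, and show that positional strategies suffice. McMahan and Zhu [MZ24] prove NP-hardness results for finite horizon MDPs with anytime constraints. Piribauer and Baier [PB23] prove Positivity-hardness for several optimization problems with an unbounded counter.

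### 2.2 Computing with Real Numbers

The closest undecidability result we know is due to Miller [Mil00], for timed automata with irrational constants. That model has several clocks, resets and exact equality tests. Koiran, Cosnard and Garzon [KCG94] store a tape in the digits of two real numbers, and shift it by multiplication. Tan and Wang [TW26] use interval exchanges to prove undecidability for two-clock automata, where the question is whether some values of unbounded parameters are accepted. Our register has no multiplication or resets, and all its constants are given.

Several ideas below are adapted from other settings. Describing a position in a substitution word by digits follows Dumont and Thomas [DT89]. Defining sets of numbers with regular digit patterns by conjunctive rules appears in Jeż [Jez08], where two unknown sets may also be added. Letting each level implement the next is in the spirit of self-simulating tilings [DRS12]. Checking a claim on a separate branch of play is the standard use of alternation [CKS81].

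## 3 Problem Formulation and Main Results

### 3.1 Model and Notations

We consider stationary infinite horizon BCPs. Such a BCP is a finite MDP with a cost function $d(s,a)\in\mathbb R^K$ and coefficients $\sigma,\rho\in\mathbb R_+^K$. Policies may be randomized and history-dependent. A policy is *feasible* if (1.1) holds component-wise with probability 1. The BCP is feasible if such a policy exists from its initial state.

The deficit is given by $y_0=0$ and $y_{t+1}=(y_t+d_t-\rho)^+$. We work with the *credit* $\kappa_t=\sigma-y_t$, and call $\rho-d(s,a)$ the *gain* of an action. By [Gol16, Lemma 4.2], constraint (1.1) is equivalent to $\kappa_t+\rho-d_t\ge0$ for all $t$, where

$$\kappa_0=\sigma,\qquad \kappa_{t+1}=\min\{\sigma,\ \kappa_t+\rho-d_t\}. \tag{3.1}$$

A policy is *computable* if an algorithm, given a history of states and actions, approximates its action probabilities to any requested precision.

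Throughout, $\theta$ is a real algebraic integer of degree $n\ge3$, and $G=\mathbb Z[\theta]$. Elements of $G$ are represented by their integer coordinates in the basis $1,\theta,\dots,\theta^{n-1}$.

For $i\in\{0,1\}$, let $U_i$ be the set of $j$ such that the $j$-th program, on input $j$, halts with output $i$. These sets are disjoint and $\Sigma^0_1$-complete, and no computable set contains one of them and avoids the other [Rog67].

### 3.2 Main Results

**Theorem 3.1.** *For every real algebraic integer $\theta$ of degree at least 3, there is an infinite horizon BCP with $K=2$, rational transition probabilities, integer $\sigma,\rho$ and nonnegative costs in $\mathbb Z[\theta]$, such that:*

*a. The initial state has a single action, and is never revisited.*

*b. Deciding feasibility, given a nonnegative cost vector in $\mathbb Z[\theta]^2$ for this action, is $\Pi^0_1$-complete.*

**Theorem 3.2.** *For every such $\theta$, there is an infinite horizon BCP with $K=1$, rational transition probabilities, integer rewards, integer $\sigma,\rho$ and nonnegative costs in $\mathbb Z[\theta]$, such that:*

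*a. Every state has an action of cost $\rho$, so the BCP is feasible.*

*b. For the expected discounted reward with any $\gamma\in(0,1)$, and for the expected average reward, optimal feasible policies exist, and none of them is computable.*

### 3.3 Matching Upper Bounds

Neither the degree of unsolvability nor the number of constraints in Theorem 3.1 can be improved. Item (b) below is the known threshold argument of [BFL+08] and [Gol16].

**Claim 3.3.** *For BCPs with real algebraic data:*

*a. Feasibility is in $\Pi^0_1$.*

*b. Feasibility is decidable when $K=1$.*

*Proof.* For item (a), any action in the support of a feasible policy may be chosen deterministically. By König's lemma, the BCP is therefore feasible if and only if it is feasible for every finite horizon. Each finite horizon can be checked in exact arithmetic.

For item (b), we show that $s_0$ is feasible if and only if there are a set of states $S'\ni s_0$, actions $a(s)$ and numbers $\eta(s)\in[0,\sigma]$ such that

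$$s\in S',\ \ p(s'|s,a(s))>0\quad\Longrightarrow\quad s'\in S',\ \ \eta(s)+\rho-d(s,a(s))\ge\eta(s').$$

If these exist, playing $a(s)$ preserves $\kappa_t\ge\eta(s_t)$ and obeys the constraint.

Conversely, let $S'$ consist of the states that are feasible with some credit, and let $\eta(s)$ be the infimum of those credits. One action at $s$ is feasible for a sequence of credits tending to $\eta(s)$. Passing to the limit gives the condition.

The condition is a finite disjunction of linear systems with algebraic coefficients, so it is decidable [Tar51]. ■

### 3.4 Example

Lemma 4.6 of [Gol16] describes the feasible deficits at a state by one inequality $y\le y^*(s)$. This description fails for $K=2$.

Take $\sigma=(1,1)$ and $\rho=0$. Let a state have two actions, of costs $(1,0)$ and $(0,1)$, both leading to an absorbing state of cost zero. The deficits $(1,0)$ and $(0,1)$ are feasible, but $(1,1)$ is not.

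For commensurable data, this is repaired by storing all maximal feasible deficits on the grid. Theorem 3.1 shows that no repair covers all algebraic data.

## 4 Translation Systems and a Number System

We first define the abstract model that our BCPs will implement. We then construct the digits, and the walks that modify them. No MDP appears in Sections 4 and 5, and $a,b$ denote numbers there.

### 4.1 Translation Systems

A *translation system* has finitely many *labels*, including $\mathsf{Pos}$ and $\mathsf{Neg}$, and finitely many *rules*

$$P(x)\leftarrow Q_1(x+g_1),\dots,Q_l(x+g_l),$$

where $l\ge1$, $P\notin\{\mathsf{Pos},\mathsf{Neg}\}$, and the *shifts* $g_i$ are constants in $G$.

For real $x$, a *derivation* of $P(x)$ is a finite tree with root $P(x)$. The children of each inner node are the premises of a rule for that node. Each leaf is $\mathsf{Pos}(x')$ with $x'>0$, or $\mathsf{Neg}(x')$ with $x'<0$. A *weak derivation* also allows leaves with $x'=0$.

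In the BCPs, chance will propose a rule and the controller will dispute one of its premises. A derivation is then a way for chance to defeat the controller.

### 4.2 Letters and Their Substitution

**Lemma 4.1.** *Finitely many reals of absolute value at most $C$, with sum $g$, can be ordered so that all partial sums have absolute value at most $\max\{C,|g|\}$.*

*Proof.* While terms of both signs remain, add a negative term if the current sum is positive, and a positive term otherwise. The sum stays in $[-C,C]$. Afterwards, it moves monotonically to $g$. ■

Fix $m\ge2$, the size of a tape alphabet, and set

$$\Delta=\{0,30,\dots,30(m-1)\},\qquad \mu=30m,\qquad H=60m.$$

The elements of $\Delta$ are the tape symbols, with $0$ as the blank. Adding $\mu$ to a cell will mark it.

Since $G$ is dense in $\mathbb R$, it contains some $e\in(0,0.1)$. Let $E$ consist of $0$, $e$, the remainders of $1,\theta,\dots,\theta^{n-1}$ modulo $e$, and their negatives. Then $E\subset[-0.1,0.1]$, and every element of $G$ is a sum of elements of $E$. Define the finite set of *letters*

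$$I=\{10j:\ j\in\mathbb Z,\ |j|\le 6m\}\cup(H+E)\cup(-H+E).$$

Every element of $G$ is also a sum of letters.

Let $N$ be a large integer. The implied constants below do not depend on $N$. The $(N+1)^n$ elements of $G$ with coordinates in $\{0,\dots,N\}$ are distinct, and lie in an interval of length $O(N)$. Subtracting the two closest ones gives

$$\lambda\in G,\qquad 0<\lambda=O(N^{1-n}),$$

with coordinates of absolute value at most $N$.

Each $\theta^ia$, for $0\le i<n$ and $a\in I$, is a fixed sum of elements of $E$. Padding with zeros, we obtain a common length $\ell=O(N)$ and expansions

$$\lambda a=e_{a,1}+\dots+e_{a,\ell},\qquad e_{a,j}\in E.$$

For large $N$ we have $|\lambda a|\le0.1$. By Lemma 4.1, we may then assume that all partial sums lie in $[-0.1,0.1]$.

Assign to the letters distinct numbers $\nu_a\in\{\ell+1,2(\ell+1),\dots,|I|(\ell+1)\}$, and define the word

$$\tau(a)=\underbrace{H,\dots,H}_{\nu_a},\ 10,\ H+e_{a,1},\dots,H+e_{a,\ell},\ 10,\ \underbrace{-H,\dots,-H}_{\nu_a+\ell},\ -20. \tag{4.1}$$

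Its letters sum to $\lambda a$. We extend $\tau$ to words by concatenation, so the letters of $\tau^k(a)$ sum to $\lambda^ka$.

The sums of the proper prefixes of $\tau(a)$ are of three kinds:

$$\begin{aligned}
&jH, &&0\le j\le \nu_a,\\
&10+(\nu_a+j)H+e_{a,1}+\dots+e_{a,j}, &&0\le j\le\ell,\\
&\lambda a+(20+jH), &&0\le j\le\nu_a+\ell.
\end{aligned}$$

Numbers of the first two kinds are *outgoing offsets*. The numbers $20+jH$ in the third kind are *returning offsets*. Thus an outgoing position is measured from the start of the word, and a returning position from its end.

Let $\mathcal O$ be the set of all offsets, over all letters. They are nonnegative. Rounding to the nearest multiple of 10 moves an offset by at most $0.1$, and gives a number congruent to $0$, $10$ or $20$ modulo $H$. This rounding is injective on $\mathcal O$, because the intervals $[\nu_a,\nu_a+\ell]$ are disjoint.

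Define the next-letter function $f:\mathcal O\times I\to I$ as follows.

- If $o$ is an outgoing offset of $\tau(a)$, then $f(o,a)$ is the letter following the corresponding prefix.
- If $o$ is returning, then $f(o,a)$ is $-20$ for $o=20$, and $-H$ otherwise. This value does not depend on $a$.
- In all other cases, $f(o,a)=0$.

### 4.3 Symbols and Digit Strings

For $\delta\in\Delta$ and $o\in\mathcal O$, call $\delta+o$ an *unmarked symbol with offset $o$*. Call $\delta+\mu+o$ a *marked symbol*. We also count $-\mu$ as marked. Let $\Sigma$ consist of all these symbols and their negatives.

The set $\Delta\cup(\Delta+\mu)$ consists of the multiples of 30 in $[0,H)$. Hence the above representations are unique, and distinct elements of $\Sigma$ lie within $0.1$ of distinct multiples of 10.

Let $R=\max\Sigma$. Then $R\ge 2H$, so $R$ exceeds the absolute value of every letter. Also $R=O(N)$, and therefore $\lambda R=O(N^{2-n})$. Since $n\ge3$, we can fix $N$ so that

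$$\lambda R\le 1/100. \tag{4.2}$$

This is the only step that fails for $n=2$.

For a word $w=w_0\cdots w_k$ over $\Sigma$, write

$$\langle w\rangle=\sum_{i=0}^k\lambda^iw_i,\qquad [w]_r=\{x:\ |x-\langle w\rangle|\le r\lambda^k\}.$$

The empty word has value $0$. By (4.2), for finite sums,

$$|z_j|\le3R\ \text{ for all } j>i\quad\Longrightarrow\quad\Big|\sum_{j>i}\lambda^jz_j\Big|\le\lambda^i/20. \tag{4.3}$$

**Lemma 4.2.** *For nonempty words over $\Sigma$:*

*a. If $v$ is a proper prefix of $w$, then $[w]_3\subset[v]_{1/20}$.*

*b. If $[w]_3$ meets $[w']_3$, then one of $w,w'$ is a prefix of the other.*

*Proof.* Item (a) follows from (4.3). For item (b), suppose the words first differ at position $i$. By item (a), a common point lies in $[w_0\cdots w_i]_3\cap[w'_0\cdots w'_i]_3$. This gives $|w_i-w'_i|\le6$, whereas distinct symbols differ by at least $9.8$. ■

We say that $x$ *satisfies* a language $L$ of nonempty words if $x\in[w]_2$ for some $w\in L$. The following languages steer the walks.

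- $\mathrm{Idle}$ consists of the words $vc$ with $v\in\Delta^*$ and $c$ marked.
- $\mathrm{Busy}$ consists of the words $vc$ with $v\in\Delta^*$ and $c$ unmarked with nonzero offset.
- For letters $a,b$, the language $\mathrm{Next}(a,b)$ consists of the words $w_0\cdots w_k$ with three properties:
  1. The symbols $w_0,\dots,w_{k-1}$ are unmarked, with outgoing offsets $o_0,\dots,o_{k-1}$.
  2. The symbol $w_k$ is either marked, or unmarked with a returning offset $o_k$. Put $a'=a$ in the first case and $a'=f(o_k,a)$ in the second.
  3. We have $b=f(o_0,f(o_1,\dots f(o_{k-1},a')\dots))$.

These languages are regular, since a finite automaton can compose maps from $I$ to $I$.

The languages $\mathrm{Idle}$ and $\mathrm{Busy}$ are disjoint, and no word in their union is a proper prefix of another. For fixed $a$, the same holds for the languages $\mathrm{Next}(a,b)$, $b\in I$. Lemma 4.2(b) therefore gives the following *exclusion property*: if $x\in[w]_3$ for a word $w$ in one language of such a group, then $x$ satisfies no other language of that group.

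### 4.4 Walks

Call $x$ *$r$-parked at level $k$* if $x\in[w]_r$ for some $w\in\mathrm{Idle}$ of length $k+1$. The next lemma shows that the walk $\tau^k(a)$ from such a point can be steered by reading digits.

**Lemma 4.3.** *Let $x$ be $r$-parked at level $k$, where $1/2\le r\le3$. Let $a\in I$, $\tau^k(a)=b_1\cdots b_T$ and $x_j=x+b_1+\dots+b_j$. Then:*

*a. For $0\le j<T$, we have $x_j\in[w]_r$ for some $w\in\mathrm{Next}(a,b_{j+1})$ of length at most $k+1$.*

*b. For $0<j<T$, we have $x_j\in[w]_r$ for some $w\in\mathrm{Busy}$ of length at most $k$.*

*c. If $a\le0$, then $x_j\ge x_T$ for all $j$.*

*Proof.* We first show that for each $j<T$ there are offsets $o_0,\dots,o_{k-1}$ and $\varepsilon\in\{0,1\}$ with

$$b_1+\dots+b_j=\sum_{i<k}\lambda^io_i+\varepsilon\lambda^ka,\qquad b_{j+1}=f(o_0,\dots f(o_{k-1},a)\dots). \tag{4.4}$$

Moreover, some $o_i$ is nonzero if $j>0$, and some $o_i$ is returning if $\varepsilon=1$.

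For $k=0$, take $\varepsilon=0$. For the induction step, a proper prefix of $\tau^{k+1}(a)$ consists of $\tau(b_1)\cdots\tau(b_j)$, followed by a proper prefix of $\tau(b_{j+1})$. There are two cases for the sum of the latter prefix.

- If it is an outgoing offset $o$, prepend $o$ to the offsets for $j$, and keep $\varepsilon$. Here $o=0$ only when the latter prefix is empty.
- If it is $\lambda b_{j+1}+o$ with $o$ returning, prepend $o$ to the offsets for $j+1$, and use the $\varepsilon$ of $j+1$. When $j+1=T$, we take these offsets to be zero and $\varepsilon=1$. The formula for the next letter holds because $f(o,\cdot)$ is constant.

Both cases preserve (4.4) and the two additional assertions.

Now write $x=\langle v\rangle+\lambda^kz$, with $v\in\Delta^k$ and $|z-c|\le r$ for a marked symbol $c$. Then

$$x_j=\sum_{i<k}\lambda^i(v_i+o_i)+\lambda^k(z+\varepsilon a),\qquad |z+\varepsilon a|\le3R.$$

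By (4.3), $x_j\in[(v_0+o_0)\cdots(v_i+o_i)]_{1/20}$ for every $i<k$.

To prove item (a), end this word at the first returning offset. If there is none, then $\varepsilon=0$, and we take the word $(v_0+o_0)\cdots(v_{k-1}+o_{k-1})\,c$. To prove item (b), end the word at the first nonzero offset. Item (c) follows from (4.4), since offsets are nonnegative and $\varepsilon a\ge a$. ■

## 5 Simulating a Turing Machine

We now give rules for reading and modifying digits, and prove that they are sound and complete. The machine is then built from these operations.

### 5.1 The Rules

Define three more regular languages:

$$\mathrm{Head}(\delta)=\Delta^*\{\delta+\mu\},\qquad \mathrm{One}=\Delta^*(\Delta+\mu)\Delta,\qquad \mathrm{Two}=\Delta^*(\Delta+\mu)(\Delta+\mu).$$

Let $-L$ be obtained from $L$ by negating every symbol. For $c\in\Sigma$, let $c^{-1}L$ be the set of nonempty $w$ with $cw\in L$.

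Let $\mathcal L$ be the closure, under the operations $L\mapsto c^{-1}L$, of all languages named so far and their negations. It is finite, because these languages are regular.

**Steps.** For a letter $a$ and a label $Q$, the label $\mathsf{Step}_aQ$ has two rules for each $b\in I$:

$$\begin{aligned}
\mathsf{Step}_aQ(x)&\leftarrow \mathsf{Test}_{\mathrm{Next}(a,b)}(x),\ \mathsf{Test}_{\mathrm{Busy}}(x+b),\ \mathsf{Step}_aQ(x+b),\\
\mathsf{Step}_aQ(x)&\leftarrow \mathsf{Test}_{\mathrm{Next}(a,b)}(x),\ \mathsf{Test}_{\mathrm{Idle}}(x+b),\ Q(x+b).
\end{aligned}\tag{5.1}$$

From a point parked at level $k$, this label is meant to add $\lambda^ka$ and continue with $Q$.

**Additions.** For $g\in G$ with $|g|\le2R$, use Lemma 4.1 to write $g=a_1+\dots+a_l$ as a sum of letters with partial sums in $[-2R,2R]$. Let $\tau(a_1\cdots a_l)=b_1\cdots b_T$, and abbreviate

$$\mathsf{Add}_gQ=\mathsf{Step}_{b_1}\cdots\mathsf{Step}_{b_T}Q.$$

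This label is meant to add $\lambda^{k+1}g$. Each sum $b_1+\dots+b_j$ equals an offset plus $\lambda$ times a partial sum of the $a_i$. It is therefore within $1/50$ of an offset. Consequently, for $v\in\Delta^k$, $\delta\in\Delta$ and all $j$,

$$x\in[v(\delta+\mu)]_r\ \Longrightarrow\ x+\lambda^k(b_1+\dots+b_j)\text{ is }(r+\tfrac1{50})\text{-parked at level }k. \tag{5.2}$$

**Sign tests.** The labels $\mathsf{Down}$ and $\mathsf{Up}$ erase a mark and test the sign of what remains. For each $b\in I$, their rules are

$$\begin{aligned}
\mathsf{Down}(x)&\leftarrow\mathsf{Neg}(x), &\qquad \mathsf{Down}(x)&\leftarrow\mathsf{Test}_{\mathrm{Next}(-\mu,b)}(x),\ \mathsf{Down}(x+b),\\
\mathsf{Up}(x)&\leftarrow\mathsf{Pos}(x), & \mathsf{Up}(x)&\leftarrow\mathsf{Test}_{-\mathrm{Next}(-\mu,b)}(x),\ \mathsf{Up}(x-b).
\end{aligned}\tag{5.3}$$

**Reading.** For each $L\in\mathcal L$ and $c\in\Sigma$, there are two rules:

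$$\mathsf{Test}_L(x)\leftarrow\mathsf{Neg}(x-c-1),\ \mathsf{Pos}(x-c+1),\ \mathsf{Scan}_{c^{-1}L}(x-c+\mu), \tag{5.4}$$

$$\begin{aligned}
\mathsf{Scan}_L(x)\leftarrow\ &\mathsf{Add}_{-c-1}\mathsf{Down}(x),\quad \mathsf{Add}_{-c-6}\mathsf{Down}(x),\\
&\mathsf{Add}_{-c+1}\mathsf{Step}_{-2\mu}\mathsf{Up}(x),\quad \mathsf{Add}_{-c+6}\mathsf{Step}_{-2\mu}\mathsf{Up}(x),\\
&\mathsf{Add}_{\mu-c}\mathsf{Step}_{-\mu}\mathsf{Scan}_{c^{-1}L}(x).
\end{aligned}\tag{5.5}$$

In both rules, the last premise is omitted when the one-symbol word $c$ belongs to $L$.

Rule (5.5) checks that the digit after the mark is $c$, erases this digit, and advances the mark. Each sign is checked twice, because a walk that has erased its mark may continue past its intended end. The two checks together make this harmless.

We include only those $\mathsf{Step}$ labels that occur in (5.5) or in Section 5.4, together with their suffixes. The system is therefore finite.

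### 5.2 Soundness

Call a weak derivation *honest* if $x$ satisfies $L$ at each of its nodes $\mathsf{Test}_L(x)$. Let

$$X=(-\infty,0.1]\ \cup\ \bigcup_{j\ge1}[10j-2.1,\ 10j+2.1].$$

Subtracting 5 moves each of the bounded intervals off $X$. Hence

$$\zeta\in X\ \text{ and }\ \zeta-5\in X\quad\Longrightarrow\quad\zeta\le0.1. \tag{5.6}$$

**Lemma 5.1.** *Items (a)–(d) hold for every honest weak derivation.*

*a. Suppose the root is $\mathsf{Step}_aQ(x)$, where $x$ is 3-parked at level $k$ and $x+\lambda^ka$ is 3-parked at some level. Then $Q(x+\lambda^ka)$ is a node.*

*b. Suppose the root is $\mathsf{Add}_gQ(x)$, where $x\in[v(\delta+\mu)]_2$, $v\in\Delta^k$ and $\delta\in\Delta$. Then $Q(x+\lambda^{k+1}g)$ is a node.*

*c. Suppose the root is $\mathsf{Down}(x)$ or $\mathsf{Up}(-x)$, where $x=\lambda^k(\mu+\lambda\zeta)$ and $|\lambda\zeta|\le3$. Then $\zeta\in X$.*

*d. Suppose the root is $\mathsf{Scan}_L(\lambda^k(\mu+\lambda u))$, where $|\lambda u|\le2$. Then $u$ satisfies $L$.*

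*e. Every weak derivation is honest.*

*Proof.* For item (a), use the notation of Lemma 4.3, and consider a node $\mathsf{Step}_aQ(x_j)$ with $j<T$. By Lemma 4.3(a) and the exclusion property, its rule has $b=b_{j+1}$.

If $j+1<T$, then $x_{j+1}$ does not satisfy $\mathrm{Idle}$, by Lemma 4.3(b) and exclusion. So the first rule of (5.1) is used. If $j+1=T$, then $x_T$ is parked and does not satisfy $\mathrm{Busy}$. So the second rule is used, which proves item (a). Item (b) follows from item (a) and (5.2).

For item (c), by symmetry it suffices to treat $\mathsf{Down}$. Apply Lemma 4.3 with $a=-\mu$. As above, the $\mathsf{Down}$ nodes follow $x_0,x_1,\dots$, until they stop or reach $x_T=\lambda^{k+1}\zeta$. If they stop at a leaf $\mathsf{Neg}(x_j)$ with $j\le T$, then $x_T\le x_j\le0$, and so $\zeta\in X$.

Otherwise, $x_T\in[w]_2$ for a word $w$ in some $\mathrm{Next}(-\mu,b)$. We also have $x_T\in[0^{k+1}]_3$. The last symbol of $w$ is nonzero, so Lemma 4.2(b) gives $w=0^{k+1}w'$ with $w'$ nonempty. Thus $\zeta\in[w']_2$.

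If $w'$ begins with $0$, then it has length at least two, and $|\zeta|\le1/20$. If it begins with another symbol, then $\zeta$ is within $2.1$ of a nonzero multiple of 10. In both cases $\zeta\in X$.

We prove item (d) by induction on the height of the derivation. Suppose the root uses (5.5) with the symbol $c$. By items (a) and (b), for both $j=1$ and $j=6$ the derivation contains

$$\mathsf{Down}\big(\lambda^k(\mu+\lambda(u-c-j))\big)\quad\text{and}\quad\mathsf{Up}\big(-\lambda^k(\mu+\lambda(c-u-j))\big).$$

Here we used that $-\mu$ is marked and that $|\lambda(u-c\pm j)|\le3$. Item (c) and (5.6) now give $|u-c|\le1.1$. If $c\in L$, we are done.

Otherwise, put $u'=(u-c)/\lambda$. By item (b), the last premise leads to

$$\mathsf{Step}_{-\mu}\mathsf{Scan}_{c^{-1}L}\big(\lambda^k(\mu+\lambda(u-c+\mu))\big).$$

This point is 3-parked at level $k$. Subtracting $\lambda^k\mu$ gives $\lambda^{k+1}(\mu+\lambda u')$, which is 3-parked at level $k+1$. By item (a) and the induction hypothesis, $u'\in[w]_2$ for some $w\in c^{-1}L$. Hence $u\in[cw]_2$, with $cw\in L$.

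For item (e), suppose a node $\mathsf{Test}_L(x)$ violates honesty, and choose one whose subtree has minimal height. The subtrees of its premises are then honest. Its rule (5.4) gives $|x-c|\le1$.

If $c\in L$, then $x$ satisfies $L$. Otherwise, item (d) with $k=0$ shows that $(x-c)/\lambda$ satisfies $c^{-1}L$, so again $x$ satisfies $L$. This is a contradiction. ■

### 5.3 Completeness

Write $\vdash P(x)$ if $P(x)$ has a derivation all of whose points lie in $[-2R,2R]$.

**Lemma 5.2.**

*a. If $w\in L\in\mathcal L$ and $x\in[w]_{1/2}$, then $\vdash\mathsf{Test}_L(x)$.*

*b. Let $x$ be $\frac12$-parked at level $k$, and let $x+\lambda^ka$ be $\frac12$-parked at some level. If $\vdash Q(x+\lambda^ka)$, then $\vdash\mathsf{Step}_aQ(x)$.*

*c. Let $x\in[v(\delta+\mu)]_{1/20}$, where $v\in\Delta^k$ and $\delta\in\Delta$. If $\vdash Q(x+\lambda^{k+1}g)$, then $\vdash\mathsf{Add}_gQ(x)$.*

*Proof.* Every point used below either lies in some $[w]_3$, or is a leaf of (5.4) of absolute value at most $3/2$. So the bound $2R$ always holds.

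Assume item (a) for words of length at most $l$. This is vacuous for $l=0$. Following the walk of Lemma 4.3 through (5.1) then proves item (b) whenever both levels are less than $l$. By (5.2), item (c) follows for $k<l$. Following the same walk through (5.3), and stopping at its end, gives

$$\vdash\mathsf{Down}(\lambda^k(\mu+\lambda\zeta)),\quad \vdash\mathsf{Up}(-\lambda^k(\mu+\lambda\zeta))\qquad\text{if } k<l,\ \zeta<0,\ |\lambda\zeta|\le\tfrac12. \tag{5.7}$$

It remains to prove item (a) for a word $w=w_0\cdots w_l$. Put

$$u_i=\lambda^{-i}\big(x-\langle w_0\cdots w_{i-1}\rangle\big),\qquad L_0=L,\qquad L_{i+1}=w_i^{-1}L_i.$$

Then $|u_i-w_i|\le1/2$ for $0\le i\le l$, and $w_l\in L_l$. We show, for $i=l,l-1,\dots,1$, that

$$\vdash\mathsf{Scan}_{L_i}\big(\lambda^{i-1}(\mu+\lambda u_i)\big). \tag{5.8}$$

This point lies in $[0^{i-1}\mu]_{1/20}$. Use rule (5.5) with $c=w_i$.

The first four premises involve only level $i-1<l$. They follow from the available cases of items (b) and (c), and from (5.7) with $\zeta=\pm(u_i-w_i)-j<0$, where $j\in\{1,6\}$.

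If the last premise is present, then $i<l$. Its addition takes place at level $i-1$. Its final step ends at

$$\lambda^i(\mu+u_i-w_i)=\lambda^i(\mu+\lambda u_{i+1}),$$

which is $\frac12$-parked at level $i<l$. The premise therefore follows from the available cases of items (b) and (c), and from (5.8) for $i+1$.

Finally, apply (5.4) with $c=w_0$. Its two sign premises hold strictly. If its third premise is present, then $l\ge1$, and that premise is (5.8) for $i=1$. Induction on $l$ proves all three items. ■

### 5.4 The Machine

Fix a deterministic Turing machine with cells $0,1,2,\dots$ and two starting states $q_0,q_1$. Its input $j$ is written in unary in cells $1,\dots,j$, and its head starts at cell 0. Choose it so that, from $q_i$, it halts exactly when $j\in U_i$, and never moves left from cell 0.

Let $m$ be the size of its alphabet. Identify the alphabet with $\Delta$, with 30 as the unary input symbol. A tape $v$ with the head at cell $k$ is encoded by $\langle v\rangle+\lambda^k\mu$. In particular, input $j$ is encoded by

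$$x^{(j)}=\mu+30(\lambda+\dots+\lambda^j)\in G.$$

For each machine state $q$ and tape symbol $\delta$, add one of the following rules. In the last two, the machine writes $\delta'$ and enters state $q'$.

$$\begin{aligned}
\text{halt:}\quad& \mathsf M_q(x)\leftarrow\mathsf{Test}_{\mathrm{Head}(\delta)}(x),\\
\text{move right:}\quad& \mathsf M_q(x)\leftarrow\mathsf{Test}_{\mathrm{Head}(\delta)}(x),\ \mathsf{Step}_{\delta'-\delta}\mathsf{Add}_\mu\mathsf{Step}_{-\mu}\mathsf M_{q'}(x),\\
\text{move left:}\quad& \mathsf M_q(x)\leftarrow\mathsf{Test}_{\mathrm{Head}(\delta)}(x),\ \mathsf{Step}_{\delta'-\delta}\mathsf{Left}_{q'}(x).
\end{aligned}$$

A left move places a second mark at cell 0, advances it until it is adjacent to the old mark, and then erases the old mark:

$$\begin{aligned}
\mathsf{Left}_q(x)&\leftarrow\mathsf{Seek}_q(x+\mu),\\
\mathsf{Seek}_q(x)&\leftarrow\mathsf{Test}_{\mathrm{One}}(x),\ \mathsf{Add}_\mu\mathsf{Step}_{-\mu}\mathsf{Seek}_q(x),\\
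\mathsf{Seek}_q(x)&\leftarrow\mathsf{Test}_{\mathrm{Two}}(x),\ \mathsf{Add}_{-\mu}\mathsf M_q(x).
\end{aligned}$$

**Lemma 5.3.** *For $i\in\{0,1\}$ and every $j$:*

*a. If $j\in U_i$, then $\vdash\mathsf M_{q_i}(x^{(j)})$.*

*b. If $j\notin U_i$, then $\mathsf M_{q_i}(x^{(j)})$ has no weak derivation.*

*Proof.* Call $\langle w\rangle$ a *tape point* if $w$ is a word over $\Delta\cup(\Delta+\mu)$ with at least one mark. Such a point lies in $[v]_{1/20}$ for every nonempty prefix $v$ of $w000\cdots$. By Lemma 4.2(b), it satisfies $L$ exactly when one of these prefixes belongs to $L$. In that case $\vdash\mathsf{Test}_L(\langle w\rangle)$, and otherwise this test has no weak derivation.

Starting from an encoded configuration, each displayed $\mathsf{Step}$ or $\mathsf{Add}$ operation begins and ends at a tape point. Hence Lemma 5.1(a,b) and Lemma 5.2(b,c) apply. The operation $\mathsf{Step}_a$ adds $a$ to the first marked cell, and $\mathsf{Add}_g$ adds $g$ to the cell after it.

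Exactly one $\mathrm{Head}$ test succeeds, and it selects the machine's instruction. A right move then produces the next configuration. In a left move from cell $k\ge1$, only the test $\mathrm{One}$ succeeds until the new mark reaches cell $k-1$. Then only $\mathrm{Two}$ succeeds, and erasing the old mark produces the next configuration.

Item (a) follows by backward induction along the halting computation. For item (b), a weak derivation for a non-halting configuration contains one for the next configuration as a proper subtree. An infinite computation would thus contradict the finiteness of the tree. ■

## 6 Infinite Horizon Lower Bounds

We first add guards that let the controller keep the register bounded. We then implement the guarded system by two constraints, and afterwards by one constraint together with a reward.

### 6.1 Guards

Fix an integer $B>2R$. Add the premises $\mathsf{Pos}(x+B)$ and $\mathsf{Neg}(x-B)$ to every rule. Let $J$ be the finite set of shifts of this *guarded system*. It contains $I$, and in particular $0$. Fix a multiple $h$ of 10 with $h\ge B+\max_{g\in J}|g|$. Note that $h\ge2B$.

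For a label $P$ and $|x|\le h$, we use two terms, both referring to the guarded system.

- The pair $(P,x)$ is *safe* if $P(x)$ has no weak derivation.
- The pair $(P,x)$ is *lost* if $P(x)$ has a derivation with all points in $[-h,h]$.

**Lemma 6.1.**

*a. The pair $(\mathsf M_{q_i},x^{(j)})$ is lost if $j\in U_i$, and safe otherwise.*

*b. If $(P,x)$ is safe, then every rule for $P$ has a premise $Q(x+g)$ with $(Q,x+g)$ safe.*

*Proof.* The guards hold strictly on $[-2R,2R]$, and the leaves they add lie in $[-2B,2B]$. Deleting the guards from a weak derivation leaves a weak derivation in the original system. So item (a) follows from Lemma 5.3.

For item (b), choose $\mathsf{Neg}(x-B)$ if $x>B$, and $\mathsf{Pos}(x+B)$ if $x<-B$. If $|x|\le B$, then all premises have points in $[-h,h]$, and at least one of them has no weak derivation. ■

### 6.2 Feasibility Determination

*Proof of Theorem 3.1.* Set $\sigma=(2h,2h)$ and $\rho=(h,h)$. The states are an initial state, a sink, and the labels and rules of the guarded system. The actions are as follows.

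| State | Action | Gain | Next state |
|---|---|---|---|
| initial | unique | $(x^{(j)}-h,\ -x^{(j)}-h)$ | $\mathsf M_{q_0}$ |
| label $P\ne\mathsf{Pos},\mathsf{Neg}$ | unique | $(0,0)$ | a uniformly random rule for $P$ |
| rule | one per premise $Q(x+g)$ | $(g,-g)$ | $Q$ |
| $\mathsf{Pos}$ | unique | $(0,-h)$ | sink |
| $\mathsf{Neg}$ | unique | $(-h,0)$ | sink |
| sink | unique | $(0,0)$ | sink |

All gains are at most $h$ in each coordinate, so the costs are nonnegative elements of $G^2$. Only the first cost depends on $j$, and it is computable from $j$. After the first step, the credit is $(h+x^{(j)},h-x^{(j)})$.

Suppose $j\notin U_0$. By Lemma 6.1, the controller can always select a safe premise. Whenever the state is a label $P$, the credit is then $(h+x,h-x)$ with $(P,x)$ safe. Since $|x|\le h$, neither bucket overflows or becomes negative. At $\mathsf{Pos}$ we have $x<0$, so the second credit exceeds $h$. At $\mathsf{Neg}$ we have $x>0$, so the first credit exceeds $h$. The policy is therefore feasible.

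Suppose $j\in U_0$, and fix a derivation of $\mathsf M_{q_0}(x^{(j)})$ with points in $[-h,h]$. Under any policy, there is a positive probability that chance selects the rules of this derivation until a leaf is reached. At a leaf $\mathsf{Pos}(x)$, the second credit is $h-x<h$. At a leaf $\mathsf{Neg}(x)$, the first credit is $h+x<h$. In both cases the only available action violates the constraint.

Thus the BCP is feasible exactly when $j\notin U_0$. Together with Claim 3.3(a), this proves $\Pi^0_1$-completeness. ■

### 6.3 Objective Function Optimization

With a single bucket, more credit is always better, so the constraint cannot punish a large register value. We therefore let chance determine the movement of the credit, independently of the premises selected. All labels then share a common baseline value, and the differences from this baseline implement the translation system.

*Proof of Theorem 3.2.* Set $\sigma=2h$ and $\rho=h$, and write the credit as $h+x$. Add two labels, $\mathsf{Start}$ and $\mathsf{Free}$, and the unguarded rules

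$$\mathsf{Start}(x)\leftarrow\mathsf{Start}(x+a)\quad(a\in I),\qquad\qquad \mathsf{Start}(x)\leftarrow\mathsf M_{q_0}(x),\ \mathsf M_{q_1}(x).$$

Call the last one the *decision rule*. For the purpose of defining the process only, give each of $\mathsf{Pos}$, $\mathsf{Neg}$ and $\mathsf{Free}$ one rule, with the single premise $\mathsf{Free}(x)$.

**The process.** It begins at $\mathsf{Start}$, with $x=h$, and runs in rounds of three time steps.

1. At a label $P$, the only action has gain 0, and a rule for $P$ is drawn uniformly.
2. At this rule, the controller selects a premise $Q(x+g)$, with gain 0. Then $\xi$ is drawn uniformly from $J\cup\{\text{stop}\}$.
3. At the state $(P,Q,g,\xi)$, the controller has the two actions listed below. Here $Q_\xi=Q$ if $\xi=g$, and $Q_\xi=\mathsf{Free}$ otherwise.

| Draw | Action | Gain | Outcome |
|---|---|---|---|
| $\xi\in J$ | comply | $\xi$ | next round, at $Q_\xi$ |
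| $\xi\in J$ | quit | $0$ | payoff $0$ |
| stop | pay | $-h$ | payoff $4-\mathbb 1(P=\mathsf{Pos})$ |
| stop | decline | $0$ | payoff $2-\mathbb 1(P=\mathsf{Neg})$ |

"Payoff $v$" means entering an absorbing state with gain 0 and reward $v$ at every step. All other rewards are 0. The costs are nonnegative, and every state has an action of gain 0. This proves item (a).

**The optimality equation.** Multiply the discounted objective by $1-\gamma$. Absorption in round $i$ with payoff $v$ is then worth $\beta^iv$, where $\beta=\gamma^3$. Each round ends in absorption with probability at least $1/(|J|+1)$. Hence the expected average reward is the same objective with $\beta=1$.

For every $\beta\in(0,1]$, the augmented problem thus has a contracting Bellman operator, with countably many states and finitely many actions per state. By standard dynamic programming [Put14], optimal policies exist, and they use only maximizing actions at histories of positive probability.

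Let $V(P,x)$ be the optimal value at the start of a round, and let $\alpha=\beta/(|J|+1)<1$. We have $V>0$, since a stop draw yields a payoff of at least 1. Therefore complying is strictly better than quitting whenever $x+\xi\ge-h$. Likewise, paying is strictly better than declining whenever $x\ge0$. Otherwise these actions violate the constraint. Selecting the premise $Q(x+g)$ is consequently worth

$$\alpha\Big(\varphi(P,x)+\sum_{\xi\in J:\ x+\xi\ge-h}V\big(Q_\xi,\min\{h,x+\xi\}\big)\Big), \tag{6.1}$$

where $\varphi(P,x)$ equals $4-\mathbb 1(P=\mathsf{Pos})$ for $x\ge0$, and $2-\mathbb 1(P=\mathsf{Neg})$ for $x<0$.

Define the bounded function $D(P,x)=V(\mathsf{Free},x)-V(P,x)$. On subtracting, all terms of (6.1) with $Q_\xi=\mathsf{Free}$ cancel. This gives

$$D(\mathsf{Free},x)=0,\qquad D(\mathsf{Pos},x)=\alpha\,\mathbb 1(x\ge0),\qquad D(\mathsf{Neg},x)=\alpha\,\mathbb 1(x<0).$$

For every other label,

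$$D(P,x)=\alpha\operatorname*{avg}_{\text{rules for }P}\ \min_{\text{premises }Q(x+g)}\ \mathbb 1(x+g\ge-h)\,D\big(Q,\min\{h,x+g\}\big). \tag{6.2}$$

We draw three conclusions.

- The infimum $D_-$ of $D$ is at most 0, and (6.2) gives $D_-\ge\alpha D_-$. Hence $D\ge0$.
- Let $D_+$ be the supremum of $D$ over safe pairs. Safe pairs labelled $\mathsf{Pos}$ or $\mathsf{Neg}$ have $D=0$. Lemma 6.1(b) and (6.2) then give $D_+\le\alpha D_+$. Hence $D=0$ at every safe pair.
- At every lost pair, $D>0$. This follows from (6.2) and $D\ge0$, by induction on the derivation.

**Noncomputability.** Given $j$, we can compute a sequence of letters that leads from $x=h$ to $x=x^{(j)}$ within $[-h,h]$. First repeat the letter $-10$ until $x=0$. Then write $x^{(j)}$ as a sum of letters, ordered by Lemma 4.1.

Consider the following history. For each of these letters $a$ in turn, chance draws the rule $\mathsf{Start}(x)\leftarrow\mathsf{Start}(x+a)$ and $\xi=a$, and the controller complies. Chance then draws the decision rule. This history is computable from $j$. It has positive probability under every optimal policy, because complying is strictly optimal along it.

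By (6.1), selecting $\mathsf M_{q_i}$ at this history is worth

$$V(\mathsf{Free},x^{(j)})-\alpha D(\mathsf M_{q_i},x^{(j)}).$$

If $j\in U_i$, then $(\mathsf M_{q_i},x^{(j)})$ is lost and $(\mathsf M_{q_{1-i}},x^{(j)})$ is safe. So an optimal policy selects $\mathsf M_{q_1}$ with probability 1 when $j\in U_0$, and with probability 0 when $j\in U_1$.

If the policy were computable, we could approximate this probability to within $1/4$ and compare the result with $1/2$. This would give a computable set containing $U_0$ and avoiding $U_1$, which is impossible. ■

## 7 Summary, Conclusion and Future Work

For commensurable data, the deficit takes finitely many feasible values, and state augmentation reduces a BCP to a finite MDP. With costs in a ring $\mathbb Z[\theta]$ of degree at least 3, the same bounded deficit can hold an unbounded tape. Infinite horizon feasibility is then decidable for one constraint and undecidable for two. Exact optimal control can be noncomputable already for one constraint.

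Two directions remain.

1. **Quadratic costs.** For $n=2$, our estimate gives only $\lambda R=O(1)$, whereas (4.2) requires a small constant. We do not know whether feasibility with two constraints is decidable for costs in $\mathbb Z[\sqrt2]$.

2. **Approximate solutions.** Both theorems concern exact solutions. The first relies on exact cancellation between two costs, and the second on arbitrarily small differences between action values. Neither excludes algorithms that relax the constraint slightly or accept a small loss of reward.

## Bibliography

[BFL+08] P. Bouyer, U. Fahrenberg, K. G. Larsen, N. Markey, and J. Srba. Infinite Runs in Weighted Timed Automata with Energy Constraints. In *FORMATS*, 2008.

[CKS81] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. Alternation. *Journal of the ACM*, 28(1), 1981.

[Cru91] R. L. Cruz. A Calculus for Network Delay. I. Network Elements in Isolation. *IEEE Transactions on Information Theory*, 37(1), 1991.

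[DL26] L. Dong and Z. Li. Rate–Burst Safety Languages: The Farey Structure of the Burst Boundary and Discrimination under Erasures. *arXiv:2611.28606*, 2026.

[DRS12] B. Durand, A. Romashchenko, and A. Shen. Fixed-Point Tile Sets and Their Applications. *Journal of Computer and System Sciences*, 78(3), 2012.

[DT89] J.-M. Dumont and A. Thomas. Systèmes de numération et fonctions fractales relatifs aux substitutions. *Theoretical Computer Science*, 65(2), 1989.

[FJLS11] U. Fahrenberg, L. Juhl, K. G. Larsen, and J. Srba. Energy Games in Multiweighted Automata. In *ICTAC*, 2011.

[Gol16] M. Golan. *Burstiness-Constrained Markov Decision Processes*. M.Sc. thesis, Technion, 2016.

[Jez08] A. Jeż. Conjunctive Grammars Generate Non-Regular Unary Languages. *International Journal of Foundations of Computer Science*, 19(3), 2008.

[KCG94] P. Koiran, M. Cosnard, and M. Garzon. Computability with Low-Dimensional Dynamical Systems. *Theoretical Computer Science*, 132, 1994.

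[Mil00] J. S. Miller. Decidability and Complexity Results for Timed Automata and Semi-Linear Hybrid Automata. In *HSCC*, 2000.

[MZ24] J. McMahan and X. Zhu. Anytime-Constrained Reinforcement Learning. In *AISTATS*, 2024.

[PB23] J. Piribauer and C. Baier. Positivity-Hardness Results on Markov Decision Processes. *arXiv:2302.13675*, 2023.

[Put14] M. L. Puterman. *Markov Decision Processes: Discrete Stochastic Dynamic Programming*. Wiley, 2014.

[Rog67] H. Rogers. *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[Tar51] A. Tarski. *A Decision Method for Elementary Algebra and Geometry*. University of California Press, 1951.

[TW26] H. Tan and X. Wang. Discrete-Time Reachability in Parametric Timed Automata Is Undecidable with Two Clocks and Two Parameters. *arXiv:2612.39773*, 2026.
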